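# Estimating the amount of contamination in independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ICA model $X=A\epsilon$ with i.i.d. contaminated Gaussian errors, the amount of contamination $\beta$ governs how well the mixing matrix is identified. We ask how well $\beta$ itself can be estimated from $n$ observations in dimension $p$. If $A$ is known, the rate is $(np)^{-1/2}$. We show that for smooth contaminations with $\beta\log p\le1$, not knowing $A$ costs either almost everything or almost nothing. If $n\beta^2\le cp$, at most a fraction $C/p$ of the Fisher information survives. If $n\beta^2/p\to\infty$ and $\beta\to0$, the fraction tends to one, and an affine invariant estimator attains the information bound for known $A$. For contaminations with zero skewness and excess kurtosis, the optimal error therefore drops by a factor of order $p$ while $\beta$ changes by a constant factor, and the minimax rate is $\sqrt{p/n}$. The same dichotomy holds for the information about the shape of the error distribution.

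## 1. Introduction

In independent component analysis (ICA), one observes independent copies of

$$X=A\epsilon, \tag{1.1}$$

where the $p\times p$ mixing matrix $A$ is invertible and the error vector $\epsilon$ has independent coordinates. If at most one coordinate is Gaussian, the distribution of $X$ determines $A$ up to the order and scale of its columns [6]. Causal discovery by the LiNGAM method relies on this fact [14].

Sokol, Maathuis and Falkeborg [15] studied how identifiability weakens near the Gaussian distribution. They gave all coordinates of $\epsilon$ the distribution

$$P_e(\beta)=\beta\xi+(1-\beta)\zeta, \tag{1.2}$$

with $\zeta$ Gaussian. For fixed $p$, they showed that the Kolmogorov statistic fails to separate matrices with the same transpose product when $\beta=o(n^{-1/2})$. Under a nondegeneracy condition, it succeeds when $\beta=n^{-\rho}$ with $\rho<1/2$. Thus $\beta$ measures identifiability, and in their analysis it is known. The next example shows what happens when it has to be estimated.

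**Example 1.1.** An investigator wants to learn $\beta$ from a pilot sample, in order to plan a LiNGAM analysis. Let $\zeta$ be standard Gaussian, and let $\xi$ have density $1+h$ with respect to $\zeta$, where

$$h(x)=\frac1{20}\sum_{j=0}^3(-1)^j\binom3je^{j/2}\cos(\sqrt j\,x).$$

Here $|h|<1$, and $\xi$ has the same first four moments as $\zeta$. Suppose that $p=\lceil\sqrt n\rceil$. If $A$ were known, all $np$ errors would be observed, and $\beta$ could be estimated to within $n^{-3/4}$.

Our results show that for $\beta=n^{-1/5}$, this accuracy is available without any knowledge of $A$, with the same asymptotic variance. For $\beta=n^{-1/3}$, no test can tell $\beta$ from zero uniformly in $A$, even if $AA^t$ is known. $\circ$

Our question is accordingly: how much information about the error distribution is lost because the mixing matrix is unknown?

For fixed $p$ and fixed error distributions, the theory of ICA with unknown errors is well developed, see [1, 5, 13]. For growing $p$, Auddy and Yuan [2] obtained the minimax rate $\sqrt{p/n}$ for the columns of $A$, assuming excess kurtoses bounded away from zero. A goodness-of-fit test for high-dimensional independent component models is given in [11].

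Two lines of work show that a rotation can hide a distribution. Bubeck and Ganguly [3] proved that the off-diagonal Gram matrix of $n$ vectors with i.i.d. standardized log-concave coordinates forgets the coordinate distribution when $p\gg n^3\log^2p$. Diakonikolas, Kane and Stewart [7] use moment matching to hide one non-Gaussian direction among exactly Gaussian ones. In our setting, $n$ may be arbitrarily larger than $p$ and every coordinate is non-Gaussian. We know of no earlier result on the information about the error distribution in this regime.

## 2. Problem statement and main results

Let $\zeta$ be standard Gaussian. For $s\in L^2(\zeta)$, write $\|s\|$ for its norm and $s_0,s_1,\ldots$ for its coefficients in the orthonormal Hermite basis. Let $\mathcal S$ be the set of nonzero bounded functions with four bounded continuous derivatives and $s_0=s_1=s_2=0$.

Fix $h\in\mathcal S$ with $h\ge-1$, and let $\xi=(1+h)\zeta$. Then $P_e(\beta)$ has mean zero, variance one and density $f=1+\beta h$ with respect to $\zeta$. The coefficients $h_3$ and $h_4$ are proportional to the skewness and excess kurtosis of $\xi$. Unless stated otherwise, $2\le p\le n$ and $0<\beta\le1/2$. We put

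$$\lambda=n\beta^2.$$

Constants $c,C>0$ may change between lines. They depend only on $h$ and on the function $s$ under consideration.

The observations form the $p\times n$ matrix $\mathbf X=A\mathcal E$, where $\mathcal E=(\epsilon_{ki})$ has i.i.d. entries with distribution $P_e(\beta)$. The columns of $\mathbf X$ and $\mathcal E$ are denoted by $X_i$ and $\epsilon_i$.

For $s\in\mathcal S$, consider the perturbed error distributions $(f+ts)\zeta$. The choice $s=h$ varies $\beta$, and other choices vary the shape of the contamination. When $A$ is known, the score at $t=0$ and its Fisher information are

$$S(s)=\sum_{k,i}\frac{s(\epsilon_{ki})}{f(\epsilon_{ki})},\qquad \operatorname{Var}S(s)=np\int\frac{s^2}f\,d\zeta. \tag{2.1}$$

When $A$ is unknown, the maximal invariant under invertible linear maps is the row space $\mathcal V$ of $\mathbf X$, which is also the row space of $\mathcal E$. We also consider the *Haar model*, in which $A$ is uniform on the orthogonal group $O(p)$ and independent of $\mathcal E$. This corresponds to knowing $AA^t$.

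The score of a statistic is the conditional expectation of the full score. The fractions of information retained in the two situations are therefore

$$\operatorname{eff}(s)=\frac{\operatorname{Var}E[S(s)\mid\mathcal V]}{\operatorname{Var}S(s)},\qquad \overline{\operatorname{eff}}(s)=\frac{\operatorname{Var}E[S(s)\mid\mathbf X]}{\operatorname{Var}S(s)},$$

where the second is computed in the Haar model. Clearly $\operatorname{eff}(s)\le\overline{\operatorname{eff}}(s)\le1$.

If $h$ is even and $s$ is odd, both fractions vanish, as one sees by replacing $(A,\mathcal E)$ with $(-A,-\mathcal E)$. We therefore call $s\in\mathcal S$ *admissible* if $s$ is even or $h$ is not even. In particular, $h$ is admissible.

Our main result, Theorem 4.1, shows that for small $\beta$ both fractions pass from $O(1/p)$ to nearly one as $\lambda/p$ passes from a small constant to a large one. Theorems 4.3 and 4.4 turn this into upper and lower bounds for estimating $\beta$.

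## 3. An overlap bound and a variance bound

This section states the two bounds behind the results of Section 4. All proofs are in Appendix A.

The first bound concerns the Haar model, where we allow any $n\ge0$. Given $\mathbf X$, let $A'$ be a draw from the posterior distribution of $A$, conditionally independent of $A$. Let $a_l$ and $a'_l$ denote the columns, and put $U=A^tA'$. Define

$$m_k(p,n)=EU_{11}^k=E\big|E[a_1^{\otimes k}\mid\mathbf X]\big|^2,$$

where $|\cdot|$ is the Euclidean norm of a tensor.

**Theorem 3.1.** *There are $c,C>0$ such that if $\beta\log p\le1$ and $\lambda\le cp$, then*

$$m_k(p,n)\le Cp^{-k/2}\quad(k=2,4,6,8),\qquad m_k(p,n)\le C\lambda p^{-(k+3)/2}\quad(k=1,3,5).$$

These even moments have the same order as they would have without any data. The proof uses the mixture form of (1.2). If we reveal the columns of $A$ that are contaminated in one observation, that observation becomes Gaussian, while the dimension falls only by a fraction of about $\beta$. We repeat this step about $\log p$ times. Removing one observation and comparing two posterior draws is the idea of the cavity method for spin glasses [16].

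The second bound concerns the optimal value of an ICA contrast of the kind used by fastICA [9]. With $Y=(\mathbf X\mathbf X^t/n)^{-1/2}\mathbf X$, define

$$M_G=\max_{W\in O(p)}\sum_{k,i}G\big((WY)_{ki}\big). \tag{3.1}$$

The rows of $WY/\sqrt n$ run through all orthonormal bases of $\mathcal V$. Hence $M_G$ is a function of $\mathcal V$, and its distribution does not depend on $A$.

**Theorem 3.2.** *Let $s$ be admissible. There are $\tau,\beta_0,C>0$ such that for $G\in\{h,h+\tau s\}$, $\beta\le\beta_0$ and $n\ge Cp$,*

$$\operatorname{Var}\Big(M_G-\sum_{k,i}G(\epsilon_{ki})\Big)\le Cnp\Big(\frac p\lambda+\beta^2\Big). \tag{3.2}$$

*Moreover, $EM_G^2\le C(np)^2(\beta^2+p/n)$, and this last bound also holds for $\beta=0$.*

The theorem says that the observable quantity $M_G$ reproduces the fluctuations of a sum over the unobserved errors. We prove it by applying the Poincaré inequality to the difference. The gradient of a maximum involves the maximizer but not its derivative, a fact used extensively in [4]. We therefore need the fitted matrix to be accurate, but we do not need it to depend stably on the data.

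## 4. Information and estimation with an unknown mixing matrix

We can now state the dichotomy.

**Theorem 4.1.** *Let $s\in\mathcal S$ with $\|s\|=1$.*

1. *If $\beta\log p\le1$ and $\lambda\le cp$, then*
$$\overline{\operatorname{eff}}(s)\le C\Big(\frac{s_4^2}p+\frac{s_3^2\lambda}{p^2}+\frac1{p^2}\Big).$$
2. *If $s$ is admissible, then*
$$\operatorname{eff}(s)\ge1-C\Big(\frac p\lambda+\beta^2\Big).$$

The loss in (1) occurs even when $AA^t$ is known, whereas (2) requires no knowledge of $A$.

The order $1/p$ in (1) is exact when $s_4\ne0$. Indeed, in the Haar model the statistic $\sum_i(|X_i|^2-p)^2$ has variance at most $Cnp^2$ and covariance $\sqrt{24}\,nps_4$ with $S(s)$. The Cauchy–Schwarz inequality then gives $\overline{\operatorname{eff}}(s)\ge cs_4^2/p$.

For the contamination rates considered in [15], the following consequence is immediate.

**Corollary 4.2.** *Let $\beta=n^{-\rho}$ and $p=\lceil n^\alpha\rceil$, with $\rho>0$ and $0<\alpha<1$. For admissible $s$, both $\operatorname{eff}(s)$ and $\overline{\operatorname{eff}}(s)$ tend to one if $\rho<(1-\alpha)/2$, and to zero if $\rho>(1-\alpha)/2$.*

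Next we construct an estimator of $\beta$, with $\xi$ known. Let $\psi(b)$ be the expectation of $M_h$ when the amount of contamination is $b$. This function is known, since it does not involve $A$. For constants $K$ and $\beta_0$, put $\beta_*=K\sqrt{p/n}$ and

$$\hat\beta=\operatorname*{arg\,min}_{b\in[\beta_*,\beta_0]}|M_h-\psi(b)|.$$

Matching a statistic to its expectation in this way is an instance of indirect inference [8].

**Theorem 4.3.** *The constants $K,\beta_0>0$ can be chosen so that, whenever $\beta_*<\beta_0$, the following hold for every invertible $A$.*

1. *If $\beta_*\le\beta\le\beta_0$, then $E(\hat\beta-\beta)^2\le C/(np)$.*
2. *If $0\le\beta\le\beta_*$, then $E(\hat\beta-\beta)^2\le Cp/n$.*
3. *Along any sequence with $\beta\to0$ and $n\beta^2/p\to\infty$, the variable $\sqrt{np}\,\|h\|(\hat\beta-\beta)$ converges in distribution to $N(0,1)$.*

By (2.1), the variance in (3) matches the information bound for known $A$.

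A heuristic count, not used in the proofs, explains why we calibrate with the exact mean $\psi$. The quantity $\beta M_h$ behaves like a maximized log-likelihood, so fitting about $p^2$ parameters inflates it by order $p^2$. The uncalibrated estimator $M_h/(np\|h\|^2)$ should thus have a bias of order $p/(n\beta)$, as in the incidental parameter problem [12]. That bias is negligible only when $\lambda\gg p^3$, whereas Theorem 4.3 needs only $\lambda\gg p$.

The lower bounds apply to all estimators, invariant or not. Let $Q_b$ be the distribution of $\mathbf X$ in the Haar model with contamination $b$. Let $\|\cdot\|_{tv}$ be the total variation norm, which is the $L^1$ norm of the density.

**Theorem 4.4.** *There are $c,C>0$ such that the following holds. Let $0<b\le1/2$ satisfy $b\log p\le1$ and $nb^2\le cp$. Then every estimator $\tilde\beta$ satisfies*

$$\sup_{A\in O(p),\ \beta\in[b/2,b]}E(\tilde\beta-\beta)^2\ge c\min(b^2,1/n).$$

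*If $h_3=h_4=0$, the right-hand side can be replaced by $cb^2$, and*

$$\|Q_b-Q_0\|_{tv}\le Cb\sqrt{n/p}.$$

**Corollary 4.5.** *If $h_3=h_4=0$ and $n\ge p\log^2p$, then*

$$c\,\frac pn\le\inf_{\tilde\beta}\ \sup_{A,\ \beta\in[0,\beta_0]}E(\tilde\beta-\beta)^2\le C\,\frac pn.$$

In this case, the optimal error has order $\sqrt{p/n}$ near $\beta=c\sqrt{p/n}$, and order $1/\sqrt{np}$ from $\beta=K\sqrt{p/n}$ onwards. Additional components supply more draws from the error distribution, yet they make the worst case harder. The same rates hold for estimating $P_e(\beta)$ in the uniform norm of [15], because $\|P_e(\beta)-P_e(b)\|_\infty=|\beta-b|\,\|\xi-\zeta\|_\infty$.

## 5. Discussion

We have treated the amount of contamination as the parameter and the mixing matrix as the nuisance. The cost of the nuisance changes from nearly total to negligible on the single scale $n\beta^2\asymp p$. This conclusion rests on two facts:

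1. Below this scale, the low-order even overlap moments of the posterior have the same order as under the prior (Theorem 3.1).
2. Above it, fitting the mixing matrix shifts the contrast by a nearly deterministic amount (Theorem 3.2), and invariance makes this amount independent of $A$.

The results have several limitations. The density ratio $d\xi/d\zeta$ must be bounded and smooth, which excludes atomic and heavy-tailed contaminations. The lower bounds assume $\beta\log p\le1$. This holds eventually whenever $\beta=n^{-\rho}$, but fails for fixed $\beta$ and large $p$. The estimator uses the known shape $h$ and a global maximum over $O(p)$, and we make no claim that it can be computed efficiently.

Some questions remain. Does the efficiency jump at a single value of $n\beta^2/p$? When $\xi$ is unknown, can the distribution function of $P_e(\beta)$ be estimated at rate $(np)^{-1/2}$ above the threshold? Theorem 4.1 shows that no admissible direction loses information asymptotically, but it does not supply such an estimator.

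## Appendix A: Proofs

### A.1. Proofs for Section 3

We begin with three lemmas for Theorem 3.1. By the model $(r,N)$ we mean the Haar model with dimension $r$ and $N$ observations. Write $\mathcal F_N=\sigma(X_1,\ldots,X_N)$, $\|V\|_2^2=E|V|^2$ and $\bar m_k=E|U_{11}|^k$.

Since the errors are i.i.d., the posterior of $A$ is invariant under permutations of the columns. Consequently, the distribution of $U$ is invariant under separate permutations of its rows and columns. In particular, $m_2(r,N)=1/r$.

The first lemma is a variant of symmetrization by a ghost sample.

**Lemma A.1.** *Let $V_i=V(A,X_i)$ be square integrable random tensors with $E[V_i\mid A]=0$. For integers $\ell\ge1$,*

$$\Big\|E\Big[\sum_{i\le N}V_i\Bigm|\mathcal F_N\Big]\Big\|_2^2\le2N\Big(1+\frac N\ell\Big)\big\|E[V_1\mid\mathcal F_{N+\ell}]\big\|_2^2.$$

*Proof.* Put $Y_i=E[V_i\mid\mathcal F_{N+\ell}]$. Let $t_i=1$ for $i\le N$ and $t_i=-N/\ell$ for $N<i\le N+\ell$. For $i>N$ we have $E[V_i\mid\mathcal F_N]=0$. The conditional expectation on the left therefore equals $E[\sum_it_iY_i\mid\mathcal F_N]$. The $Y_i$ are exchangeable and $\sum_it_i=0$, so

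$$\Big\|\sum_it_iY_i\Big\|_2^2=\big(\|Y_1\|_2^2-E\langle Y_1,Y_2\rangle\big)\sum_it_i^2\le2\|Y_1\|_2^2\,N(1+N/\ell).\qquad\square$$

For $g\in L^2(\zeta^{\otimes d})$ and a $d\times d$ matrix $R$ with $\|R\|_{op}\le1$, put $K_g(R)=Eg(Z)g(Z')$. Here $Z$ and $Z'$ are jointly Gaussian, each standard, with $EZZ'^t=R$. Let $U^{(d)}$ be the upper left $d\times d$ block of $U$.

**Lemma A.2.** *Let $d\in\{1,2\}$, and let $\phi(A)$ be a fixed linear combination of $k$-fold tensor products of $a_1,\ldots,a_d$, where $k=0$ is allowed. Let $r'\sim d+\mathrm{Bin}(r-d,1-\beta)$. In the model $(r,N)$ with $N\ge1$,*

$$\Big\|E\Big[\phi(A)\frac g{f^{\otimes d}}(\epsilon_{11},\ldots,\epsilon_{d1})\Bigm|\mathcal F_N\Big]\Big\|_2^2\le2^dE\big[\langle\phi(A),\phi(A')\rangle K_g(U^{(d)})\big],$$

*where the right-hand side is computed in the model $(r',N-1)$ and averaged over $r'$.*

*Proof.* Generate $\epsilon_{l1}$ for $l>d$ from the mixture (1.2), and let $L$ be the set of indices drawn from $\xi$. Conditioning also on $L$ and $(a_l)_{l\in L}$ can only increase the left-hand side.

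Identify the orthogonal complement of the revealed columns isometrically with $\mathbb R^{r'}$, where $r'=r-|L|$. The remaining columns form a Haar matrix, which we again call $A$. The components of the observations along the revealed columns are independent of this matrix and of the projected observations, so they can be discarded.

The projected observations $2,\ldots,N$ follow the model $(r',N-1)$. Let $\pi$ be the posterior of $A$ given these. The first projected observation has conditional density

$$F(x)=\int\prod_{l\le d}f(a_l\cdot x)\,\pi(dA)\ge2^{-d}$$

with respect to $\zeta^{\otimes r'}$. By Bayes' formula, the enlarged left-hand side equals

$$E\int\frac1{F(x)}\Big|\int\phi(A)g(a_1\cdot x,\ldots,a_d\cdot x)\,\pi(dA)\Big|^2\zeta^{\otimes r'}(dx).$$

Bound $1/F$ by $2^d$, write the square as a double integral over $\pi$, and integrate in $x$. $\square$

**Lemma A.3.** *Let $r\ge2$, $N\ge0$, $k,\ell\ge1$ and $r'\sim2+\mathrm{Bin}(r-2,1-\beta)$. With $m_{-1}=0$,*

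$$m_k(r,N)\le\frac{2k^2}rm_{k-2}(r,N)+CN\beta^2\Big(1+\frac N\ell\Big)E\,B_k(r',N+\ell-1). \tag{A.1}$$

*Here the numbers $B_k=B_k(r,N)$ satisfy $B_k\le\min(2,4^{k+3}\bar m_{k+3})$ and, for $k\ge2$,*

$$B_k\le\frac Cr\Big(\frac{\bar m_{k+1}}k+\frac{\bar m_{k-1}}{\sqrt r}+\frac{\bar m_{k-2}}r\Big). \tag{A.2}$$

*The constants $C$ do not depend on $k$.*

*Proof.* **Integration by parts.** Let $\mathcal D$ be differentiation along the rotation of the first two columns, so that $\mathcal Da_1=a_2$ and $\mathcal Da_2=-a_1$. The posterior density of $A$ is proportional to $\prod_{l,i}f(a_l\cdot X_i)$. Applying $\mathcal D$ to its logarithm gives

$$\Lambda=\sum_{i\le N}\frac g{f^{\otimes2}}(\epsilon_{1i},\epsilon_{2i}),\qquad g(x,y)=yf'(x)f(y)-xf(x)f'(y).$$

Let $\phi=\operatorname{Sym}(a_1^{\otimes(k-1)}\otimes a_2)$, where $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. Then

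$$\mathcal D\phi=(k-1)\operatorname{Sym}(a_1^{\otimes(k-2)}\otimes a_2^{\otimes2})-a_1^{\otimes k}.$$

Invariance of Haar measure gives $E[\mathcal D\phi+\phi\Lambda\mid\mathcal F_N]=0$. Exchangeability of the columns gives $E[a_2^{\otimes2}\mid a_1,\mathcal F_N]=(I-a_1^{\otimes2})/(r-1)$. Hence $T_k=E[a_1^{\otimes k}\mid\mathcal F_N]$ satisfies

$$(r+k-2)T_k=(k-1)\operatorname{Sym}(T_{k-2}\otimes I)+(r-1)E[\phi\Lambda\mid\mathcal F_N].$$

Since $|I|=\sqrt r$, we obtain

$$m_k\le\frac{2k^2}rm_{k-2}+2\|E[\phi\Lambda\mid\mathcal F_N]\|_2^2. \tag{A.3}$$

**The kernel.** Because $\int f'\,d\zeta=\int xf\,d\zeta=0$, the integral of $g$ against $\zeta$ in either variable is zero. Also $g(x,y)=-g(y,x)$. Thus $g$ is orthogonal to all polynomials of degree at most two. Its second derivatives therefore have Gaussian mean zero, and their $L^2$ norms are at most $C\beta$.

Let $R$ have row norms $\rho_1,\rho_2$, and put $u(a,b)=K_g(\operatorname{diag}(a,b)R)$ for $a,b\in[0,1]$. This function vanishes when $a=0$ or $b=0$. Gaussian integration by parts gives

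$$\partial_a\partial_bu=\sum_{j,l}R_{1j}R_{2l}\,E[\partial_1\partial_2g(Z)\,\partial_j\partial_lg(Z')],$$

where $EZZ'^t=\operatorname{diag}(a,b)R$. By Gebelein's inequality, the correlation between a function of $Z$ and a function of $Z'$ is at most $\|EZZ'^t\|_{op}\le\rho_1+\rho_2$ in absolute value. Integrating over $[0,1]^2$ yields

$$|K_g(R)|\le C\beta^2\rho_1\rho_2(\rho_1+\rho_2).$$

Each summand of $\phi\Lambda$ has mean zero given $A$. Applying Lemmas A.1 and A.2 to (A.3) now proves (A.1), with

$$B_k=E\big[|\langle\phi(A),\phi(A')\rangle|\,\rho_1\rho_2(\rho_1+\rho_2)\big],\qquad\rho_l^2=U_{l1}^2+U_{l2}^2.$$

**Bounds on $B_k$.** We have

$$\langle\phi(A),\phi(A')\rangle=\frac1kU_{11}^{k-1}U_{22}+\frac{k-1}kU_{11}^{k-2}U_{12}U_{21}. \tag{A.4}$$

Its absolute value is at most $\min(1,(\rho_1+\rho_2)^k)$, which gives $B_k\le\min(2,4^{k+3}\bar m_{k+3})$.

For (A.2), let $a,b\ge2$ with $t=a+b-2>2$, and put $\sigma_j(a)=\sum_l|U_{lj}|^a$. Jensen's inequality with weights $U_{lj}^2$ gives $\sigma_j(a)\le\sigma_j(t)^{(a-2)/(t-2)}$. Hölder's inequality then gives $E\sigma_j(a)\sigma_{j'}(b)\le r\bar m_t$. By exchangeability of the rows,

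$$E|U_{1j}|^a|U_{2j'}|^b\le\frac{\bar m_{a+b-2}}{r-1}. \tag{A.5}$$

Let $x=\max(|U_{11}|,|U_{12}|)$ and $y=\max(|U_{21}|,|U_{22}|)$. By (A.5), the first term of (A.4) contributes to $B_k$ at most

$$\frac CkE(x^{k+1}y^2+x^ky^3)\le\frac{C\bar m_{k+1}}{kr}.$$

The second term contributes at most

$$2E\big[(|U_{11}|^{k-1}|U_{12}|+|U_{11}|^{k-2}U_{12}^2)\rho_2^2\big].$$

Averaging over the choice of the second row replaces $\rho_2^2$ by at most $2/(r-1)$. Averaging next over the second column replaces $U_{12}^2$ and $|U_{12}|$ by at most $(r-1)^{-1}$ and $(r-1)^{-1/2}$. This proves (A.2). $\square$

*Proof of Theorem 3.1.* **A bound with logarithms.** We first show that, for $c$ small enough,

$$m_{12}(p,n)\le C\Big(\frac{\log^2p}p\Big)^6. \tag{A.6}$$

For this we may assume that $p$ is large. Put $J=\lceil\log p\rceil$, and for $0\le j\le J$ let

$$\mathcal R_j=\{(r,N):\ p(1-3/J)^j\le r\le p,\ \ 0\le N\le n(1+1/J)^j\}.$$

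On these sets, $r\ge e^{-4}p$ and $N\le en$.

Let $(r,N)\in\mathcal R_j$ with $j<J$, and apply Lemma A.3 with $\ell=\lfloor N/J\rfloor+1$. Let $\mathcal G$ be the event that $(r',N+\ell-1)\in\mathcal R_{j+1}$. Since $\beta\le2/J$, Hoeffding's inequality gives $P(\mathcal G^c)\le e^{-2r/J^2}$. For even $k$ and real $u$, we have

$$\frac Jk|u|^{k+1}\le u^k+\frac{J^2}{k^2}u^{k+2},\qquad\frac J{\sqrt p}|u|^{k-1}\le u^k+\frac{J^2}pu^{k-2}.$$

Let primes refer to the model $(r',N+\ell-1)$. For even $k\ge12$, (A.1) and (A.2) give

$$m_k\le\frac{Ck^2}pm_{k-2}+\frac{C\lambda}pE\Big[\Big(m_k'+\frac{J^2}{k^2}m'_{k+2}+\frac{J^2}pm'_{k-2}\Big)1_{\mathcal G}\Big]+CJ\lambda e^{-2r/J^2}. \tag{A.7}$$

Put $\gamma_k=J^k/k!$ and

$$\Psi=\sum_{k\ge12,\ k\text{ even}}\gamma_km_k\le e^J.$$

For $k\ge12$, the weights satisfy

$$k^2\gamma_k\le2J^2\gamma_{k-2},\qquad\frac{J^2}{k^2}\gamma_k\le2\gamma_{k+2},\qquad J^2\gamma_k\le J^4\gamma_{k-2}.$$

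Jensen's inequality also gives $\gamma_{10}m_{10}\le C\Psi^{5/6}$. Multiplying (A.7) by $\gamma_k$ and summing, we find

$$\Psi\le\frac{CJ^2}p(\Psi+\Psi^{5/6})+\frac{C\lambda}pE\Big[\Big(\Psi'+\frac{J^4}p\big(\Psi'+\Psi'^{5/6}\big)\Big)1_{\mathcal G}\Big]+Cp^{-6}.$$

Let $\Psi_j$ be the maximum of $\Psi$ over $\mathcal R_j$. For large $p$, Young's inequality gives

$$\Psi_j\le C(J^4/p)^6+\frac{C\lambda}p\Psi_{j+1}.$$

Choose $c$ so that the last coefficient is at most $e^{-7}$. After $J$ steps,

$$\Psi_0\le C(J^4/p)^6+e^{-7J}e^J\le C(J^4/p)^6.$$

Dividing by $\gamma_{12}$ proves (A.6).

**Removing the logarithms.** For $k\le8$ and $n\ge1$, Lemma A.3 with $\ell=n$ gives

$$m_k(p,n)\le\frac Cpm_{k-2}(p,n)+C\lambda E\,\bar m_{k+3}(r',2n-1). \tag{A.8}$$

For $n=0$, the same holds without the last term. We have $P(r'<p/4)\le e^{-p/8}$. Outside this event, $(r',2n-1)$ satisfies the hypotheses of the theorem with $8c$ in place of $c$. After reducing $c$, we may therefore insert on the right of (A.8) any bound already proved.

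By (A.6), the last term of (A.8) is at most $Cp(\log p/\sqrt p)^{k+3}\le Cp^{-k/2}$. Starting from $m_2=1/p$, this proves the claim for $k=4,6,8$ in turn.

Reduce $c$ once more and insert these even bounds into (A.8). For $k=1,3,5$, the last term is then at most $C\lambda p^{-(k+3)/2}$. The odd bounds follow in turn from $m_{-1}=0$. $\square$

We turn to Theorem 3.2. Let $q(v)=EG(v\cdot\epsilon_1)$. For a unit vector $w$, let $d(w)$ be its distance to $\{\pm e_1,\ldots,\pm e_p\}$ if $h$ is even, and to $\{e_1,\ldots,e_p\}$ otherwise. The next lemma uses the expansion of $P_e(\beta)^{\otimes p}$ as a polynomial in $\beta$, as in [15].

**Lemma A.4.** *Let $s$ be admissible. For sufficiently small $\tau$ and $\beta_0$, the following hold for $G\in\{h,h+\tau s\}$, $0\le\beta\le\beta_0$, $|v|\le2$ and $|w|=1$.*

1. $|q(v)|\le C(\beta+(|v|-1)^2)$.
2. $|q(v)-q(w)|\le C(\beta|v-w|+|v-w|^2)$.
3. $q(e_1)-q(w)\ge c\beta\,d(w)^2$.

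*Proof.* At $\beta=0$ we have $q(v)=\int G(|v|x)\,\zeta(dx)$. This is $O((|v|-1)^2)$, because $G_0=G_2=0$.

The signed measure $\nu=\xi-\zeta$ annihilates affine functions, and

$$\partial_\beta q(v)=\sum_j\int EG\Big(v_jx+\sum_{l\ne j}v_l\epsilon_{l1}\Big)\nu(dx).$$

By Taylor's formula in $x$, the $j$th term is $O(v_j^2)$, and its derivative in $v$ along a unit vector $u$ is $O(|u_jv_j|+v_j^2)$. So $\partial_\beta q$ is bounded and Lipschitz on $|v|\le2$, uniformly in $p$ and $\beta$. This proves (1) and (2).

The second derivative in $\beta$ is a similar sum over pairs $j\ne l$, with both coordinates integrated against $\nu$. Taylor's formula in both variables gives

$$|\partial_\beta^2q(w)|\le C\sum_{j\ne l}w_j^2w_l^2=C\Big(1-\sum_jw_j^4\Big)\le Cd(w)^2.$$

At $\beta=0$, the Hermite expansion gives $\partial_\beta q(w)=\sum_kG_kh_k\sum_jw_j^k$. Writing $\delta_k=1-\sum_jw_j^k$, we obtain

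$$q(e_1)-q(w)\ge\beta\sum_{k\ge3}G_kh_k\delta_k-C\beta^2d(w)^2. \tag{A.9}$$

Let $z=\max_j|w_j|$ if $h$ is even, and $z=\max_jw_j$ otherwise. Then $d(w)^2=2(1-z)$. Whenever $h_k\ne0$,

$$0\le\delta_k\le(1-z^k)+(1-z^2)\le k\,d(w)^2.$$

Fix $k_0\ge3$ with $h_{k_0}\ne0$, taking $k_0$ odd if $h$ is not even. Then $\sum_jw_j^{k_0}\le\max(z,0)$, so $\delta_{k_0}\ge d(w)^2/4$. The sum in (A.9) is therefore at least

$$\Big(\frac{h_{k_0}^2}4-\tau\sum_kk|s_kh_k|\Big)d(w)^2.$$

Since $\sum_kk|s_kh_k|\le\|s'\|\|h'\|$, claim (3) follows for small $\tau$ and $\beta_0$. $\square$

*Proof of Theorem 3.2.* Put $\kappa=p/\lambda+\beta^2$, and note that both $p/n$ and $\sqrt{p/n}$ are at most $\kappa$. Functions $G$ and $G'$ act on matrices entrywise. Let $\Sigma=\mathcal E\mathcal E^t/n$ and $H_0=G'(\mathcal E)$.

We use two standard bounds for matrices with independent centered sub-Gaussian entries [17, Theorems 4.6.1 and 4.4.5]. For $0\le t\le\sqrt n$, each of

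$$\|\Sigma-I\|_{op}\le C\frac{\sqrt p+t}{\sqrt n},\qquad\|H_0-EH_0\|_{op}\le C(\sqrt n+t)$$

holds with probability at least $1-2e^{-t^2}$. For $n\ge Cp$, the open set

$$\Omega=\{\|\Sigma-I\|_{op}<1/2,\ \|H_0-EH_0\|_{op}<C\sqrt n\}$$

thus satisfies $P(\Omega^c)\le4e^{-cn}$. Also, $\eta=\|\Sigma^{-1/2}-I\|_{op}$ satisfies $E\eta^21_\Omega\le Cp/n$.

Since $M_G$ depends only on $\mathcal V$, we may take $Y=\Sigma^{-1/2}\mathcal E$ in (3.1).

**The empirical process.** Let $D(v)=n^{-1}\sum_iG(v\cdot\epsilon_i)-q(v)$, and let $\sigma_i$ be independent random signs. The contraction principle [10, Theorem 4.12] says that applying $1$-Lipschitz functions vanishing at zero to the coefficients of a Rademacher process at most doubles the $L^4$ norm of its absolute supremum. Together with symmetrization, it gives, for every $u\in\mathbb R^p$ and $t>0$,

$$\Big\|\sup_{|v-u|\le t}|D(v)-D(u)|\Big\|_4\le\frac{Ct}n\Big\|\sum_i\sigma_i\epsilon_i\Big\|_4\le Ct\sqrt{\frac pn}. \tag{A.10}$$

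On $\Omega$, Lemma A.4(1) gives $|M_G|/(np)\le C(\beta+\eta)+\sup_{|v|\le2}|D(v)|$. Everywhere, $|M_G|\le Cnp$. As $D(0)=0$, the bound on $EM_G^2$ follows from (A.10).

For $\theta>0$, define

$$\Delta_k=\sup_v\big(|D(v)-D(e_k)|-\theta|v-e_k|^2\big).$$

Split the supremum into shells with outer radii $2^j\theta^{-1}\sqrt{p/n}$, $j\ge0$. By (A.10), the central ball contributes at most $Cp/(n\theta)$ in expectation. By (A.10) and the inequality $(x-a)_+\le x^4/a^3$, the $j$th shell contributes at most $C4^{-j}p/(n\theta)$. Hence

$$E\Delta_k\le\frac{Cp}{n\theta}. \tag{A.11}$$

**The maximizer.** Work on $\Omega$, and let $W$ be a maximizer in (3.1), with rows $w_k$. By orthogonality, the rows with $d(w_k)<1/\sqrt2$ are close to distinct coordinate axes. Match the other rows to the unused axes arbitrarily, at a squared distance of at most $4\le8d(w_k)^2$.

The objective is invariant under row permutations, and under row sign changes if $h$ is even. We may thus choose $W$ so that $\|W-I\|_F^2\le8\sum_kd(w_k)^2$. Lemma A.4(3) gives a constant $c_1>0$ with

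$$c_1\beta\|W-I\|_F^2\le\sum_k\big(q(e_k)-q(w_k)\big).$$

Let $v_k$ and $u_k$ be the rows of $W\Sigma^{-1/2}$ and $\Sigma^{-1/2}$. Then $|v_k-w_k|\le\eta$ and $|u_k-e_k|\le\eta$. Optimality of $W$ gives $\sum_k(q+D)(v_k)\ge\sum_k(q+D)(u_k)$. Using Lemma A.4(2), we obtain

$$\begin{aligned}c_1\beta\|W-I\|_F^2&\le Cp(\beta\eta+\eta^2)+\sum_k\big(D(v_k)-D(u_k)\big)\\&\le Cp(\beta\eta+\eta^2)+2\sum_k\Delta_k+2\theta\|W-I\|_F^2+3\theta p\eta^2.\end{aligned}$$

Take $\theta=c_1\beta/4$. By (A.11),

$$E\|W-I\|_F^21_\Omega\le Cp\Big(\sqrt{\frac pn}+\frac p{n\beta^2}\Big)\le Cp\kappa. \tag{A.12}$$

**The gradient.** Let $\omega(\mathcal E)=\Sigma^{-1/2}\mathcal E$. By its power series, the map $\Sigma\mapsto\Sigma^{-1/2}$ is smooth and $C$-Lipschitz in the Frobenius norm on $\|\Sigma-I\|_{op}<1/2$. Write $\mathcal L$ for its derivative. Since $\|\mathcal E\|_{op}\le C\sqrt n$ on $\Omega$, the map $\omega$ is $C$-Lipschitz there, with

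$$\omega'(\mathcal E)[B]=\Sigma^{-1/2}B+\mathcal L\big[(B\mathcal E^t+\mathcal EB^t)/n\big]\mathcal E. \tag{A.13}$$

By Kirszbraun's theorem, $\omega|_\Omega$ extends to a $C$-Lipschitz map on all $p\times n$ matrices. Using this extension for $Y$ in (3.1) defines a $C\sqrt{np}$-Lipschitz function $\tilde M$ which equals $M_G$ on $\Omega$. Moreover,

$$E(M_G-\tilde M)^2\le C(np)^2e^{-cn}\le C.$$

For a maximizer $W$ at a point of $\Omega$, the smooth function $\sum_{k,i}G((W\omega(\cdot))_{ki})$ touches $\tilde M$ from below at that point. Hence, almost everywhere on $\Omega$,

$$\nabla\tilde M=\omega'(\mathcal E)^*[H],\qquad H=W^tG'(W\Sigma^{-1/2}\mathcal E).$$

By (A.13),

$$\|\nabla\tilde M-H_0\|_F\le C\|H-H_0\|_F+\eta\|H_0\|_F+Cn^{-1/2}\|H_0\mathcal E^t\|_F. \tag{A.14}$$

We bound the three terms in turn. Since $G_1=G_2=0$, both $EG'(\epsilon_{11})$ and $E\epsilon_{11}G'(\epsilon_{11})$ are $O(\beta)$. On $\Omega$, the first term satisfies

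$$\begin{aligned}\|H-H_0\|_F&\le C\|(W\Sigma^{-1/2}-I)\mathcal E\|_F+\|W-I\|_F\|H_0-EH_0\|_{op}+2\|EH_0\|_F\\&\le C\sqrt n\big(\|W-I\|_F+\sqrt p\,\eta+\sqrt p\,\beta\big).\end{aligned}$$

The second term is at most $C\eta\sqrt{np}$. For the third, each entry of $H_0\mathcal E^t$ has variance at most $Cn$. Its mean is zero off the diagonal and $O(n\beta)$ on the diagonal. Therefore

$$n^{-1}E\|H_0\mathcal E^t\|_F^2\le C(p^2+np\beta^2).$$

Combining these bounds with (A.12) and (A.14), and using the global Lipschitz bound off $\Omega$, gives

$$E\|\nabla\tilde M-H_0\|_F^2\le Cnp\kappa.$$

Finally, $H_0$ is the gradient of $\sum_{k,i}G(\epsilon_{ki})$. As $f$ is bounded above and below, $P_e(\beta)$ inherits the Gaussian Poincaré inequality with a uniform constant. By tensorization, $\operatorname{Var}F(\mathcal E)\le CE\|\nabla F(\mathcal E)\|_F^2$ for every Lipschitz function $F$. Apply this to $\tilde M-\sum_{k,i}G(\epsilon_{ki})$. Since $np\kappa\ge1$, replacing $\tilde M$ by $M_G$ only changes the constant, and (3.2) follows. $\square$

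### A.2. Proofs for Section 4

*Proof of Theorem 4.1.* **Proof of (1).** We may assume $p\ge8$. By exchangeability of the columns of $A$,

$$E[S(s)\mid\mathbf X]=pE\Big[\sum_i\frac sf(\epsilon_{1i})\Bigm|\mathbf X\Big].$$

Apply Lemma A.1 with $\ell=n$, and then Lemma A.2 with $d=1$, $\phi=1$ and $g=s$. Since $K_s(u)=\sum_ks_k^2u^k$,

$$\operatorname{Var}E[S(s)\mid\mathbf X]\le8np^2\sum_{k\ge3}s_k^2\,Em_k(r',2n-1).$$

As before, $r'\ge p/4$ except with probability at most $e^{-p/8}$, so Theorem 3.1 applies after reducing $c$. It gives $m_3\le C\lambda p^{-3}$, $m_4\le Cp^{-2}$ and $m_5\le Cp^{-3}$. It also gives $m_k\le m_6\le Cp^{-3}$ for $k\ge6$. Hence

$$\operatorname{Var}E[S(s)\mid\mathbf X]\le Cn\Big(s_4^2+\frac{s_3^2\lambda}p+\frac{\|s\|^2}p\Big). \tag{A.15}$$

Dividing by $\operatorname{Var}S(s)\ge cnp\|s\|^2$ proves (1).

**Proof of (2).** The claim is trivial for a large enough constant unless $\beta\le\beta_0$ and $n\ge Cp$. In that case, put $\hat S=(M_{h+\tau s}-M_h)/\tau$, which is a function of $\mathcal V$. Since $|s/f-s|\le C\beta$, the variance of $S(s)-\sum_{k,i}s(\epsilon_{ki})$ is at most $Cnp\beta^2$. Two applications of (3.2) then give

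$$E\operatorname{Var}(S(s)\mid\mathcal V)\le\operatorname{Var}(S(s)-\hat S)\le Cnp(p/\lambda+\beta^2).$$

The left-hand side equals $(1-\operatorname{eff}(s))\operatorname{Var}S(s)$. $\square$

*Proof of Theorem 4.3.* Put $R=M_h-\sum_{k,i}h(\epsilon_{ki})$. Differentiating the product density, we find

$$\psi'(\beta)=\operatorname{Cov}(M_h,S(h))=np\|h\|^2+\operatorname{Cov}(R,S(h)).$$

By (3.2) and the Cauchy–Schwarz inequality,

$$\Big|\frac{\psi'(\beta)}{np\|h\|^2}-1\Big|\le C\Big(\frac p{n\beta^2}+\beta^2\Big)^{1/2}. \tag{A.16}$$

Choose $K$ large and $\beta_0$ small, so that the right-hand side is at most $1/2$ on $[\beta_*,\beta_0]$. The assumption $\beta_*<\beta_0$ then also ensures the condition $n\ge Cp$ of Theorem 3.2.

Thus $\psi$ is strictly increasing on this interval, and $\psi(\hat\beta)$ is the projection of $M_h$ onto its image. For every $b\in[\beta_*,\beta_0]$, it follows that

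$$|\hat\beta-b|\le\frac{2|M_h-\psi(b)|}{np\|h\|^2}. \tag{A.17}$$

For (1), take $b=\beta$ and note that $\operatorname{Var}M_h\le Cnp$ by (3.2).

For (2), take $b=\beta_*$. The last assertion of Theorem 3.2 bounds both $EM_h^2$ and $\psi(\beta_*)^2$ by $C(np)^2p/n$. Since $|\beta-\beta_*|\le K\sqrt{p/n}$, the claim follows.

For (3), part (1) gives $\hat\beta/\beta\to1$ in probability. With probability tending to one, $\hat\beta$ therefore lies in $[\beta/2,2\beta]\subset(\beta_*,\beta_0)$, and then $\psi(\hat\beta)=M_h$. The right-hand side of (A.16) tends to zero uniformly on $[\beta/2,2\beta]$, and $R-ER=o_P(\sqrt{np})$. Hence

$$np\|h\|^2(\hat\beta-\beta)=\sum_{k,i}\big(h(\epsilon_{ki})-Eh(\epsilon_{ki})\big)+o_P(\sqrt{np}).$$

The summands are independent and bounded, with variance tending to $\|h\|^2$. The Lindeberg central limit theorem completes the proof. $\square$

*Proof of Theorem 4.4.* The density of $Q_\beta$ is a polynomial in $\beta$, with score $E[S(h)\mid\mathbf X]$. For $0\le a\le b$, (A.15) gives

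$$\|Q_b-Q_a\|_{tv}\le\int_a^b\big(\operatorname{Var}_\beta E_\beta[S(h)\mid\mathbf X]\big)^{1/2}d\beta\le C(b-a)\sqrt{n(h_3^2+h_4^2+1/p)}.$$

Taking $a=0$ proves the last assertion.

The Bayes risk under the Haar prior is at most the supremum of the risk over $A$. If $\|Q_b-Q_a\|_{tv}\le1$, then every test between $Q_a$ and $Q_b$ has error probabilities summing to at least $1/2$. Apply this to the test that selects the value nearer to $\tilde\beta$. It shows that the larger of the two quadratic risks is at least $(b-a)^2/16$.

Take $b-a=c\min(b,n^{-1/2})$ in general, and $b-a=cb$ when $h_3=h_4=0$, with $c\le1/2$ small enough. $\square$

*Proof of Corollary 4.5.* The lower bound is Theorem 4.4 with $b$ a small multiple of $\sqrt{p/n}$. The assumption $n\ge p\log^2p$ ensures that $b\log p\le1$. The upper bound follows from Theorem 4.3 if $\beta_*<\beta_0$, and from the estimator $\tilde\beta=0$ otherwise. $\square$
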